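# Does Conditional Independence Restore the Fundamental Theorem of PAC Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution-free PAC learning, learnability is equivalent to finite VC dimension, to uniformly bounded metric entropy, and to estimability of the marginal distribution on the events of the class. These conditions come apart when the marginal is restricted to a known family. Hopkins, Kane, Lovett and Mahajan asked whether natural assumptions on the family make estimating the marginal necessary again.

We settle this question for Markov random fields and Bayesian networks, with no bound on the alphabet sizes or on the strength of the dependence:

1. For **every undirected graph**, PAC learning, bounded metric entropy, uniform estimation and all three forms of density estimation are equivalent. A new parameter, the *connected VC dimension*, characterizes them.
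2. For **chordal graphs**, the known-marginal sample bound of Benedek and Itai holds with the marginal unknown. The constants do not depend on the graph or the number of variables.
3. For **directed acyclic graphs** over infinite alphabets, the equivalences hold if and only if the graph has no v-structure.

## 1 Introduction

In the *distribution-family model*, the adversary picks the marginal from a known family $\mathscr P$. Benedek and Itai (1991) conjectured that a class $H$ is then learnable exactly when it has *uniformly bounded metric entropy* (UBME), that is, covers of bounded size under every member of $\mathscr P$. Dudley, Kulkarni, Richardson and Zeitouni (1994) refuted this. Lechner and Ben-David (2024) ruled out a VC-type characterization for general families.

Hopkins, Kane, Lovett and Mahajan (2025), henceforth HKLM, compared learning with *density estimation*: estimating the marginal on all symmetric differences of hypotheses. They placed learning strictly between two relaxations of this task, and asked for natural assumptions on $\mathscr P$ under which it is necessary.

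The standard structural assumption in statistics is conditional independence. An example is a vector $x=(x_1,\dots,x_d)$, and a graph $G$ on the coordinates records which of them interact directly. So we ask:

> *For which graphical models does the Fundamental Theorem hold?*

The answer uses the following parameter.

**Definition 1 (Connected VC Dimension).** A set of examples is *$G$-connected* if, for any two distinct members, the coordinates on which they differ induce a connected subgraph of $G$. We write $\mathrm{VC}_G(H)$ for the supremum of the sizes of finite $G$-connected sets shattered by $H$.

For the complete graph this is the VC dimension. For the empty graph it is the *linear VC dimension* of Holzman, Moran and Shlimovich (2026), which counts shattered points on an axis-parallel line. In general it differs from both:

- Let $G$ be a star with a Boolean center and at least two rational leaves. The classifiers that are convex for each value of the center have infinite VC dimension and $\mathrm{VC}_G=4$.
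- Let $G$ be connected with $d\ge2$. The subsets of the diagonal of $\mathbb N^d$ have linear VC dimension $1$ and $\mathrm{VC}_G=\infty$.

**Theorem 2 (The Fundamental Theorem for Markov Random Fields, Informal Theorem 9).** *Over the distributions that are Markov with respect to any undirected graph $G$,*
$$\text{Finite }\mathrm{VC}_G=\text{UBME}=\text{PAC Learning}=\text{Uniform Estimation}=\text{Density Estimation}.$$
*The weak and intermediate forms of density estimation are equivalent to these as well.*

For a fixed graph, then, every PAC-learnable class allows the marginal to be estimated. The cost of estimation grows with $d$. For *chordal* graphs, the cost of learning does not. These cover product distributions, Markov chains of any order, and tree models.

**Theorem 3 (Dimension-Free Benedek–Itai, Informal Theorem 10).** *If $G$ is chordal and $H$ has $\varepsilon$-covers of size $m(\varepsilon)$ under every Markov distribution, then $O\big((1+\log m(\varepsilon/16))/\varepsilon\big)$ examples suffice to learn with constant confidence. The implied constant is universal.*

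This learner does not estimate the marginal accurately, and in high dimension it cannot (Proposition 12). It only needs a *calibrated* estimate: conditioned on the estimate being $Q$, each sample point has law $Q$.

Finally, we find exactly where the theory stops for directed models. A *v-structure* is a pair of arrows $a\to c\leftarrow b$ with $a$ and $b$ non-adjacent.

**Theorem 4 (The Bayesian Network Dichotomy, Informal Theorem 13).** *For Bayesian networks on a given graph with infinite alphabets, the Benedek–Itai conjecture holds if and only if there is no v-structure. The same condition decides whether PAC learning implies density estimation.*

All of our results concern sample complexity rather than running time. For non-chordal graphs our density estimator uses $O_d((\mathrm{VC}_G/\varepsilon^2)^d)$ samples. Whether the exponent can be lowered to one, as it can for chordal graphs, remains open.

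## 2 Background and Related Work

### 2.1 Learning, Estimation, and Metric Entropy

Throughout, $X=\prod_{v\in[d]}X_v$, with each alphabet finite or countable. We identify classifiers with subsets of $X$ and assume $|H|\ge2$. We write $d_D(h,h')=D(h\Delta h')$ and $\|\mu\|_F=\sup_{f\in F}|\mu(f)|$. Every class has a countable pointwise dense subclass, so these suprema are measurable. Algorithms may be randomized, and learners may be improper.

**Definition 5 (following HKLM).** Each property below is required for all $\varepsilon,\delta\in(0,1)$ and all $D\in\mathscr P$, with a sample size $n(\varepsilon,\delta)$ independent of $D$ and of the target.

- **UBME.** There is an $\varepsilon$-cover $C\subseteq H$ in $d_D$ of size at most $m(\varepsilon)$.
- **PAC learning.** From examples labeled by any $h\in H$, the learner outputs $\hat h$ with $d_D(\hat h,h)\le\varepsilon$ with probability at least $1-\delta$.
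- **Uniform estimation (UE).** From the same data, one estimates $d_D(h,h')$ within $\varepsilon$ for all $h'\in H$ at once, with probability at least $1-\delta$.
- **Density estimation (DE).** From unlabeled data, one outputs $D'\in\mathscr P$ with $\|D'-D\|_{H\Delta H}\le\varepsilon$ with probability at least $1-\delta$.
- **Weak density estimation (WDE).** From unlabeled data, one outputs a function $\tilde d$ on $H\times H$. There is a set $\Gamma\subseteq H$, depending on the sample and on $D$, such that $|\tilde d-d_D|\le\varepsilon$ on $\Gamma\times\Gamma$ with probability at least $1-\delta$. Each fixed $h$ lies in $\Gamma$ with probability at least $1-\delta$.
- **Intermediate density estimation (IDE).** As in WDE, but the estimator also outputs $\Gamma$.

**Fact 6 (Benedek and Itai, 1991; HKLM).** *PAC learning implies UBME, and UBME implies WDE. DE and UBME together imply UE.*

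It is immediate that DE $\Rightarrow$ IDE $\Rightarrow$ WDE and that UE $\Rightarrow$ PAC. So DE and UBME together imply all six properties, and each of the six implies WDE.

**Fact 7 (see Devroye and Lugosi, 2001).** *There is a constant $\kappa\ge1$ with the following property. Let $V\ge1$, and let $F$ have VC dimension at most $V$ on a set $S$. For $z^1,\dots,z^n\in S$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\Big\|\sum_i\sigma_i\delta_{z^i}\Big\|_F\le\kappa\sqrt{Vn}.$$
*By symmetrization, independent random points $z^i\sim\nu_i$ in $S$ satisfy $\mathbb E\|\sum_i(\delta_{z^i}-\nu_i)\|_F\le2\kappa\sqrt{Vn}$.*

Subsets of $G$-connected sets are $G$-connected. Hence $F$ has VC dimension at most $\mathrm{VC}_G(F)$ on each such set. Sauer's lemma then gives $\mathrm{VC}_G(H\Delta H)\le10\,\mathrm{VC}_G(H)$.

### 2.2 Graphical Models

A *split* of an undirected graph $G$ on $[d]$ is a partition $(A,B,U)$ of $[d]$ with $A,B$ nonempty and no edge between $A$ and $B$. The family $\mathscr P_G$ consists of all $D$ under which $x_A$ and $x_B$ are independent given $x_U$, for every split. This is the global Markov property. A graph is *chordal* if every induced cycle is a triangle.

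For a directed acyclic graph (DAG) $\vec G$, the family $\mathscr P_{\vec G}$ consists of all products $\prod_v p_v(x_v\mid x_{\mathrm{pa}(v)})$ of conditional distributions given the parents.

**Fact 8 (see Lauritzen, 1996, Chapters 2 and 3).**

1. *The maximal cliques of a chordal graph can be ordered $C_1,\dots,C_k$, starting from any one of them, so that each $S_j=C_j\cap\bigcup_{l<j}C_l$ with $j\ge2$ lies in an earlier clique. Put $R_j=C_j\setminus S_j$. These sets partition $[d]$, and $k\le d$.*
2. *For chordal $G$, a distribution lies in $\mathscr P_G$ if and only if it is a product of functions of the $x_{C_j}$. In that case $D(x)=\prod_jD(x_{R_j}\mid x_{S_j})$ for every such order.*
3. *If $\vec G$ has no v-structure, its underlying undirected graph $G$ is chordal and $\mathscr P_{\vec G}=\mathscr P_G$.*

### 2.3 Further Related Work

**Distribution families.** The Benedek–Itai conjecture holds for a single distribution and for the family of all distributions. It also holds for families that are totally bounded in total variation or have an interior point (Kulkarni and Vidyasagar, 1997). Over infinite alphabets, these cases include $\mathscr P_G$ only when $G$ is complete. HKLM leave the characterization of WDE open, and Theorem 9 supplies it for every $\mathscr P_G$.

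**Product spaces.** This is the closest prior work, and the qualitative theory for the empty graph is due to it. Cai and Daskalakis (2017) analyzed the product of empirical marginals by a hybrid argument, which we adapt. Livni and Mansour (2019) and Coregliano and Malliaris (2024) developed VC theories based on one-dimensional slices.

Holzman, Moran and Shlimovich (2026) showed that the linear VC dimension $g$ characterizes estimation for families that are uniformly absolutely continuous with respect to the product of their marginals. For product distributions they obtain $O(d^2g/\varepsilon^2)$ samples. Their hypothesis fails for $\mathscr P_G$ as soon as one edge joins two infinite alphabets, since one endpoint may copy the other. Even for product distributions, learning through their estimator incurs a dependence on $d$, which Theorem 10 removes.

**Graphical models.** Bounds for learning these models in total variation, such as those of Brustle, Cai and Daskalakis (2020), depend on the alphabet sizes. Lemma 18 is a form of the classical conditional law of a decomposable contingency table (Sundberg, 1975; Dawid and Lauritzen, 1993). Lemma 19 combines the random maps of Propp and Wilson (1996) with the viewpoint of disagreement percolation (van den Berg and Maes, 1994).

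**Other borrowed ideas.** Choosing experts from the training points together with the test point follows Haussler, Littlestone and Warmuth (1994) and Cesa-Bianchi et al. (1997). Our counterexample uses the secret sharing scheme of Ito, Saito and Nishizeki (1987). It also uses the fact that a few random cells of a large grid lie on one permutation, which Holzman et al. use to defeat the empirical mean.

## 3 Results and Proof Overview

### 3.1 PAC Learning vs. Density Estimation in Markov Random Fields

**Theorem 9.** *Let $G$ be any graph on $[d]$, and let $V=\mathrm{VC}_G(H)$. For $(\mathscr P_G,X,H)$, each of the six properties in Definition 5 is equivalent to $V<\infty$. Moreover,*
$$n_{\mathrm{DE}}(\varepsilon,\delta)\le C_d\,(V/\varepsilon^2)^d\log(2/\delta),$$
*and $n_{\mathrm{WDE}}(\varepsilon,1/40)\ge\Omega((V-1)/\varepsilon^2)$ for all $\varepsilon$ below a universal constant.*

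Necessity holds because *every* distribution on a connected set is Markov, so the assumption is of no help there.

For sufficiency, consider the *fibers* $\{x:x_U=u\}$, where $U$ comes from a split. If a fiber holds many sample points, we use its product structure and recurse on two smaller graphs. The other sample points rarely share a fiber. They can therefore be partitioned into few connected sets, and ordinary VC theory applies to each.

### 3.2 PAC Learning vs. Metric Entropy in Chordal Models

Let $G$ be chordal and let $T=(x^1,\dots,x^n)$ be a sample. The maximum likelihood estimate is
$$\hat D_T(x)=\prod_{j=1}^k\hat p_j(x_{R_j}\mid x_{S_j}),$$
where $\hat p_j$ is the empirical conditional distribution. At unseen values of $x_{S_j}$ we use a fixed default. By Fact 8, $\hat D_T\in\mathscr P_G$.

**Theorem 10.** *Let $G$ be chordal and let $(\mathscr P_G,X,H)$ have UBME with bound $m$. For every $\varepsilon$ and $n$, there is a learner using $n-1$ examples with expected error at most*
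$$2\varepsilon+\frac{2\ln m(\varepsilon)}{n}.$$
*For arbitrary label distributions, there is one with expected excess error at most $\varepsilon+\sqrt{\ln m(\varepsilon)/(2n)}$. In particular, with a universal constant,*
$$n_{\mathrm{PAC}}(\varepsilon,\delta)\le O\!\left(\frac{1+\log m(\varepsilon/16)}{\varepsilon}\log\frac2\delta\right).$$

The learner covers $H$ under $\hat D_T$. This distribution may be nearly singular with respect to $D$. Calibration ensures that the cover still approximates the target on $T$, and exchangeability then gives a guarantee at the test point.

The same estimate is a density estimator with optimal dependence on $V$ and $\varepsilon$.

**Theorem 11.** *If $G$ is chordal with $k$ maximal cliques and $V=\mathrm{VC}_G(H)$, then every $D\in\mathscr P_G$ satisfies*
$$\mathbb E\|\hat D_T-D\|_{H\Delta H}\le O\big(k\sqrt{V/n}\big).$$
*Hence $n_{\mathrm{DE}}(\varepsilon,\delta)\le O(k^2V\varepsilon^{-2}\log(2/\delta))$.*

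We replace the true conditionals by empirical ones, one clique at a time. A coupling expresses each step as an average of ordinary empirical processes on connected sets.

Theorem 10 cannot be obtained by first estimating the density.

**Proposition 12.** *For every $\eta\in(0,1/100)$ there is a class on a Boolean cube such that, over all product distributions, $m(\varepsilon)=O(1/\varepsilon)$ for all $\varepsilon\ge\eta$, while $n_{\mathrm{DE}}(1/10,1/10)\ge\Omega(\eta^{-2})$.*

### 3.3 Bayesian Networks

**Theorem 13.** *Let $\vec G$ be a DAG and let all alphabets be countably infinite. The following are equivalent for the family $\mathscr P_{\vec G}$:*

1. *$\vec G$ has no v-structure.*
2. *Every class with UBME is PAC-learnable.*
3. *Every class with a weak density estimator is PAC-learnable.*
4. *Every PAC-learnable class has an intermediate density estimator.*
5. *Every PAC-learnable class has a density estimator.*

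We describe the counterexample here. Let $a\to c\leftarrow b$ be a v-structure. Take $X_a=X_b=\mathbb N$, and fix an assignment $o$ of the coordinates other than $a,b,c$.

A *key* $w$ of order $q\ge2$ assigns a *share* $w_\pi\in\{0,1\}^q$ to every permutation $\pi$ of $[q]$. Its *secret* is $s(w)=\bigoplus_\pi w_\pi$. The *view* $w^{ij}$ from a cell $(i,j)\in[q]^2$ consists of $q$ and all pairs $(\pi,w_\pi)$ with $\pi(i)\ne j$. There are countably many views, and we identify them with distinct elements of $X_c$. Define
$$L_w=\{(i,j,w^{ij},o):i,j\in[q]\},\qquad h_w=\{(i,j,w^{ij},o)\in L_w:s(w)_i=1\}.$$
Let $H_1=\{L_w\}$ and $H_2=\{h_w\}$, over keys of all orders.

Two views from the same row or column reveal the whole key. Since $x_a$ and $x_b$ are independent, this forces small covers. But a short sample from a large grid lies on a single permutation and misses that permutation's share. We show that $H_2$ has UBME and is not learnable, while $H_1$ is learnable and has no IDE.

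## 4 Detailed Proofs of Section 3.1

We begin with necessity.

**Lemma 14.** *Every distribution supported on a $G$-connected set $S$ belongs to $\mathscr P_G$.*

*Proof.* Fix a split $(A,B,U)$ and consider the points of $S$ with a given value of $x_U$. No two of them differ on both $A$ and $B$. Suppose two differ on $A$, so that they agree on $B$. Any third point differs from one of them on $A$, so it has the same value on $B$ too. Thus either $x_A$ or $x_B$ is constant given this value of $x_U$, and the two are conditionally independent. ∎

**Lemma 15.** *If $H$ shatters a $G$-connected set $S$ of size $s$, then $n_{\mathrm{WDE}}(\varepsilon,1/40)\ge\Omega((s-1)/\varepsilon^2)$ for $\varepsilon$ below a universal constant.*

*Proof.* For each $\sigma\subseteq S$ choose $h_\sigma\in H$ with $h_\sigma\cap S=\sigma$. Let $D$ be any distribution on $S$. By Lemma 14, the weak estimator must work for $D$.

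The expected fraction of sets $\sigma$ with $h_\sigma\notin\Gamma$ is at most $1/40$. So with probability at least $1-8/40-1/40>3/4$, this fraction is at most $1/8$ and $\tilde d$ is accurate on $\Gamma\times\Gamma$.

On that event, fix $\rho\subseteq S$. At least $3/4$ of the sets $\sigma$ have both $h_\sigma$ and $h_{\sigma\Delta\rho}$ in $\Gamma$. Also $d_D(h_\sigma,h_{\sigma\Delta\rho})=D(\rho)$. Hence the median over $\sigma$ of $\tilde d(h_\sigma,h_{\sigma\Delta\rho})$ is within $\varepsilon$ of $D(\rho)$, for all $\rho$ at once.

Any distribution matching these medians within $\varepsilon$ is within $2\varepsilon$ of $D$ in total variation. Learning an arbitrary distribution on $s$ points to that accuracy takes $\Omega((s-1)/\varepsilon^2)$ samples (see Canonne, 2020). ∎

For sufficiency, define the *grid* of a sample to be the product, over coordinates, of the sets of observed values.

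**Proposition 16.** *For every graph $G$ on $[d]$, every $V\ge1$ and every $\varepsilon\in(0,1)$, there is an estimator with the following properties. It uses $O_d((V/\varepsilon^2)^d)$ samples and outputs a distribution $\hat D$ on their grid. For every $D\in\mathscr P_G$ and every class $F$ with $\mathrm{VC}_G(F)\le V$,*
$$\mathbb E\|\hat D-D\|_F\le\varepsilon.$$

The estimator does not depend on $F$, which is important for the induction.

*Proof.* We induct on $d$. If $G$ is complete, as it is when $d=1$, then $X$ is connected and the empirical distribution works by Fact 7.

Otherwise, call $U$ a *separator* if there is a split $(A,B,U)$. Fix one such split for each separator, and fix an order on the separators. There are at most $L=2^d$ of them. A *fiber* is a set $\Phi=\{x:x_U=u\}$, indexed by a separator $U$ and a value $u$. We need two observations.

(a) A set in which no two points share a fiber is connected. Indeed, if two points differ on a disconnected set, the coordinates on which they agree form a separator.

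(b) If $D(\Phi)>0$, then $D(\cdot\mid\Phi)=D_A\otimes D_B\otimes\delta_u$, with $D_A\in\mathscr P_{G[A]}$ and $D_B\in\mathscr P_{G[B]}$. Indeed, if $(A_1,A_2,W)$ is a split of $G[A]$, then $(A_1,A_2\cup B,W\cup U)$ is a split of $G$. The same argument applies to $B$.

**The estimator.** Put $\eta=\varepsilon/(16L)$. Let $\tau\ge\eta^{-2}$ be a number of samples sufficient for accuracy $\eta$ on all graphs with fewer vertices. By induction we can take $\tau=O_d((V/\varepsilon^2)^{d-1})$. Draw independent samples $T'$ and $T=(x^1,\dots,x^n)$, each of size $n=\lceil64\kappa^2\tau V/\eta^2\rceil$. Let $N'_\Phi$ and $N_\Phi$ count their points in $\Phi$.

Call $\Phi$ *crowded* if $N'_\Phi\ge4\tau$. Assign each point of $X$ to the first crowded fiber containing it, in the order of separators. Let $Y_\Phi$ be the set assigned to $\Phi$, and let $Y_0$ be the set of unassigned points. This partition depends only on $T'$.

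If $\Phi$ is crowded and $N_\Phi\ge\tau$, take the first $\tau$ points of $T$ in $\Phi$. Apply the inductive estimators to their $A$-parts and $B$-parts, and put $Q_\Phi=\hat D_A\otimes\hat D_B\otimes\delta_u$. Define
$$\tilde D=\frac1n\sum_{i:\,x^i\in Y_0}\delta_{x^i}+\sum_{\Phi\text{ crowded},\ N_\Phi\ge\tau}\frac{N_\Phi}{n}\,Q_\Phi|_{Y_\Phi}.$$
Output its normalization $\hat D$, or $\delta_{x^1}$ if $\tilde D=0$. The output is supported on the grid.

**Fiber counts.** Fix $\Phi$ with $\mu=nD(\Phi)>0$. The counts $N',N$ are independent binomials with mean $\mu$ and variance at most $\mu$. Chebyshev's inequality gives
$$\Pr[N'\ge4\tau,\ N<\tau]\le2/\tau,\qquad\Pr[N'<4\tau,\ N\ge16\tau]\le1/\tau.\tag{1}$$
For the first bound, apply it to $N'$ if $\mu\le2\tau$ and to $N$ otherwise. For the second, apply it to $N'$ if $\mu\ge8\tau$ and to $N$ otherwise.

Markov's inequality gives $\Pr[N'\ge4\tau]\le\min(1,\mu/(4\tau))\le\sqrt{\mu/\tau}$. Also $\mathbb E|N/n-D(\Phi)|\le D(\Phi)/\sqrt\mu$. Therefore
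$$\mathbb E\big[\mathbf 1\{N'\ge4\tau\}\,|N/n-D(\Phi)|\big]\le D(\Phi)/\sqrt\tau.\tag{2}$$

**Error on crowded fibers.** Condition on $T'$ and on which indices of $T$ fall in $\Phi$. Suppose $\Phi$ is crowded and $N_\Phi\ge\tau$. By (b), the two inductive estimators receive independent samples from $D_A$ and $D_B$.

Let $F'=\{f\cap Y_\Phi:f\in F\}$. Let $F'_\beta$ be the class on $X_A$ obtained by fixing $x_B=\beta$ and $x_U=u$. Define $F'_\alpha$ on $X_B$ in the same way. A $G[A]$-connected set, extended by the constant $(\beta,u)$, is $G$-connected. So $\mathrm{VC}_{G[A]}(F'_\beta)\le V$, and likewise $\mathrm{VC}_{G[B]}(F'_\alpha)\le V$. Now
$$\|Q_\Phi-D(\cdot\mid\Phi)\|_{F'}\le\mathbb E_{\beta\sim\hat D_B}\|\hat D_A-D_A\|_{F'_\beta}+\mathbb E_{\alpha\sim D_A}\|\hat D_B-D_B\|_{F'_\alpha}.$$
By induction and the independence of $\hat D_A$ and $\hat D_B$, the right side has expectation at most $2\eta$.

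The error in the weight $N_\Phi/n$ is controlled by (2). If $\Phi$ is crowded but $N_\Phi<\tau$, the error on $Y_\Phi$ is at most $D(\Phi)$, and (1) bounds the probability of this event. So the expected error on $Y_\Phi$ is at most
$$D(\Phi)\big(2\eta+\tau^{-1/2}+2/\tau\big)\le5\eta D(\Phi).$$
The fibers of each separator partition $X$. Summing over all fibers gives at most $5L\eta$.

**Error on $Y_0$.** By symmetrization conditional on $T'$, the expected error on $Y_0$ is at most
$$\frac2n\,\mathbb E\Big\|\sum_{i:\,x^i\in Y_0}\sigma_i\delta_{x^i}\Big\|_F.$$
Call $i$ *bad* if $x^i\in Y_0$ and some fiber through $x^i$ contains $x^j$ for at least $16\tau$ other indices $j$. Given $x^i$, that count is stochastically dominated by $N_\Phi$ and is independent of $T'$. No fiber meeting $Y_0$ is crowded. So (1) shows that $i$ is bad with probability at most $L/\tau$.

Every other index with $x^i\in Y_0$ shares a fiber with fewer than $16L\tau$ indices. Greedily color these indices with $16L\tau$ colors, so that indices sharing a fiber get different colors. By (a), each color class is a connected set. The coloring does not depend on the signs.

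Apply Fact 7 to each color class and sum using Cauchy–Schwarz. The expected error on $Y_0$ is at most
$$\frac{2L}{\tau}+\frac{2\kappa}{n}\sqrt{16L\tau Vn}\le3L\eta.$$

**Normalization.** We have shown that $\mathbb E\|\tilde D-D\|_F\le8L\eta$. Applied to the class $\{X\}$, this gives $\mathbb E|\tilde D(X)-1|\le8L\eta$. Normalizing changes the mass of any set by at most $|\tilde D(X)-1|$. Hence $\mathbb E\|\hat D-D\|_F\le16L\eta=\varepsilon$. ∎

*Proof of Theorem 9.* Each of the six properties implies WDE, which implies $V<\infty$ by Lemma 15. That lemma also gives the stated lower bound.

Conversely, let $V<\infty$. Apply Proposition 16 to $H\Delta H$, with parameters $10V$ and $\varepsilon/24$. One run has error at most $\varepsilon/6$ with probability at least $3/4$. Make $O(\log(2/\delta))$ independent runs, and pick an output within $\varepsilon/3$ of more than half the outputs. With probability at least $1-\delta$ such an output exists and is within $\varepsilon/2$ of $D$. Return any member of $\mathscr P_G$ within $\varepsilon/2$ of it. This is a density estimator with the stated sample size.

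Suppose one run uses $s$ samples. Then each $D\in\mathscr P_G$ is within $\varepsilon$, in $\|\cdot\|_{H\Delta H}$, of a distribution on at most $s^d$ points. Choosing one hypothesis for each pattern on these points gives an $\varepsilon$-cover of size at most $2^{s^d}$. So UBME holds, and Fact 6 gives the remaining properties. ∎

**Remark 17 (Positive Gibbs distributions).** The equivalences also hold for any subfamily of $\mathscr P_G$ that contains all strictly positive distributions that are products of vertex and edge functions. Sufficiency is inherited from $\mathscr P_G$.

For necessity, suppose $V=\infty$. The sunflower lemma (Erdős and Rado, 1960) gives arbitrarily large shattered sets in which all pairs differ on exactly the same connected set $W$. Any distribution on such a set is a product of vertex and edge functions. The vertex functions restrict each coordinate to the values that occur, and one vertex of $W$ carries the weights. The edge functions inside $W$ require both endpoints to come from the same point.

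Adding small positive perturbations, summable at the vertices, approximates this distribution in total variation. A WDE for a family is a WDE for its total variation closure, with slightly larger parameters. The proof of Lemma 15 now applies.

## 5 Detailed Proofs of Section 3.2

### 5.1 Learning from a Calibrated Estimate

**Lemma 18 (Calibration).** *Let $G$ be chordal, $D\in\mathscr P_G$ and $T\sim D^n$. For each $i$, the conditional law of $x^i$ given $\hat D_T$ is $\hat D_T$.*

*Proof.* View $T$ as a table with $n$ rows and $d$ columns. Let $Z$ record, for each maximal clique $C_j$, how many rows take each value on $C_j$. Then $Z$ determines $\hat D_T$. By Fact 8, the probability of a table depends only on $Z$. So given $Z$, the table is uniform among those with these counts.

Build such a table by filling the columns $R_1,R_2,\dots$ in turn. The set $S_j$ is empty or lies in an earlier clique. So the number of rows with $x_{S_j}=s$ is already the number prescribed by $Z$. To fill $R_j$, we distribute the prescribed multiset of $R_j$-values among these rows, separately for each $s$.

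The number of ways to do this does not depend on the earlier choices. Uniform choices at every step therefore produce a uniform table. At step $j$, given all earlier steps, row $i$ receives the value $r$ with probability $\hat p_j(r\mid x^i_{S_j})$. So its law given $Z$ is $\hat D_T$. Averaging over the values of $Z$ that give the same $\hat D_T$ proves the claim. ∎

We use two standard guarantees for randomized exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Suppose there are at most $m$ experts and $n$ rounds, and the best expert makes $M$ mistakes. With learning rate $1$, the expected number of mistakes is at most $2(M+\ln m)$. With a suitably tuned rate, it is at most $M+\sqrt{(n/2)\ln m}$.

*Proof of Theorem 10.* For each $Q\in\mathscr P_G$, fix an $\varepsilon$-cover $C(Q)$ of size at most $m(\varepsilon)$. The learner receives labeled examples at $x^1,\dots,x^{n-1}$. It draws $t\in[n]$ and a threshold $\theta\in[0,1]$ uniformly. Its hypothesis classifies a point $x^n$ as follows:

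1. Compute $\hat D_T$ from the unlabeled points $T=(x^1,\dots,x^n)$.
2. Run exponential weights with experts $C(\hat D_T)$ on the first $t-1$ labeled examples.
3. Predict $1$ if the weighted fraction of experts that label $x^n$ by $1$ exceeds $\theta$.

The set of experts is a symmetric function of $T$. Swapping examples $t$ and $n$ changes neither this set nor the joint law of the data. So the learner's expected error is $1/n$ times the expected number of mistakes of exponential weights on the whole sequence.

Fix $h\in H$. Let $c$ be a member of $C(\hat D_T)$ closest to $h$ under $\hat D_T$, with ties broken by a fixed rule. Since $c$ is a function of $\hat D_T$, Lemma 18 gives
$$\Pr[c(x^i)\ne h(x^i)]=\mathbb E\,d_{\hat D_T}(c,h)\le\varepsilon.$$
Thus the best expert makes at most $n(\mathrm{err}(h)+\varepsilon)$ mistakes in expectation. The two guarantees for exponential weights give the two bounds on expected error.

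For the PAC bound, use covers at scale $\varepsilon/16$ and take $n\ge16\ln m(\varepsilon/16)/\varepsilon$. The expected error is at most $\varepsilon/4$, so the error is at most $\varepsilon/2$ with probability at least $1/2$. Make $O(\log(2/\delta))$ independent runs. Select the hypothesis with the fewest mistakes on $O(\log(2/\delta)/\varepsilon)$ fresh examples. Multiplicative Chernoff bounds finish the proof. ∎

**Infinitely many variables.** Theorem 10 also holds for all product distributions on $\prod_{v\in\mathbb N}X_v$ and any countable class of measurable sets. Let $\hat D_T$ be the product of the empirical marginals. Permuting each column independently and uniformly preserves both $\hat D_T$ and the law of $T$. It also gives each row the conditional law $\hat D_T$, which proves calibration. Taking the first admissible cover in a fixed enumeration makes the learner measurable.

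HKLM's unlearnable class with UBME uses a family of product distributions on such a space. It is therefore essential to their example that the family omits some product distributions.

### 5.2 Density Estimation

**Lemma 19 (Connected Coupling).** *Let $G$ be chordal, let $Q\in\mathscr P_G$, and let $C$ be a maximal clique. There is a random map $\Psi:X_C\to X$ whose range is always $G$-connected, and such that $\Psi(z)\sim Q(\cdot\mid x_C=z)$ whenever $Q(x_C=z)>0$.*

*Proof.* Use a clique order with $C_1=C$. For every $l\ge2$ and every $s\in X_{S_l}$, independently draw $\psi_l(s)\sim Q(x_{R_l}\mid x_{S_l}=s)$. If the conditioning event is null, choose $\psi_l(s)$ arbitrarily. Define $\Psi(z)$ by setting $x_C=z$ and then $x_{R_l}=\psi_l(x_{S_l})$ in order. By Fact 8, this has the required law.

Consider the set of coordinates on which $\Psi(z)$ and $\Psi(z')$ differ, for $z\ne z'$. It meets $C_1$ in a nonempty clique. If it contains a vertex of $R_l$ with $l\ge2$, it also contains a vertex of $S_l$, because both points use the same map $\psi_l$. These two vertices are adjacent, and the second lies in an earlier $R_{l'}$. By induction on $l$, the set is connected. ∎

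*Proof of Theorem 11.* Let $F=H\Delta H$. Write $D=\prod_jp_j$ as in Fact 8, extending each conditional arbitrarily at null values. Define
$$D_j=\prod_{l\le j}\hat p_l\prod_{l>j}p_l.$$
Each $D_j$ lies in $\mathscr P_G$. Also $D_0=D$ and $D_k=\hat D_T$. By induction on $l$, the marginal of $D_j$ on $C_l$ is the empirical marginal for every $l\le j$.

Fix $j$ and condition on the columns of $T$ in $C_1\cup\dots\cup C_{j-1}$. This determines $D_{j-1}$. The points $z^i=x^i_{C_j}$ are now independent, with laws
$$\nu_i=\delta_{x^i_{S_j}}\otimes p_j(\cdot\mid x^i_{S_j}).$$
The marginals of $D_j$ and $D_{j-1}$ on $C_j$ are $\frac1n\sum_i\delta_{z^i}$ and $\frac1n\sum_i\nu_i$, respectively. Almost surely the first is absolutely continuous with respect to the second. The two distributions differ only in a factor depending on $x_{C_j}$, so they have the same conditional law given $x_{C_j}$.

Apply Lemma 19 to $D_{j-1}$ and $C_j$, drawing $\Psi$ independently of the $z^i$. For every $f\in F$,
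$$D_j(f)-D_{j-1}(f)=\mathbb E_\Psi\,\frac1n\sum_i\Big(f(\Psi(z^i))-\mathbb E_{z\sim\nu_i}f(\Psi(z))\Big).$$
For fixed $\Psi$, the points $\Psi(z^i)$ are independent and take values in one connected set. On that set, $F$ has VC dimension at most $10V$. Jensen's inequality and Fact 7 give
$$\mathbb E\|D_j-D_{j-1}\|_F\le2\kappa\sqrt{10V/n}.$$
Summing over $j$ proves the first claim. The confidence is amplified as in the proof of Theorem 9. ∎

*Proof of Proposition 12.* We choose large integers $K,N,M,B$, in this order, with $B$ odd. An example consists of $N$ blocks of $B$ bits. Let $s_i$ be the number of ones in block $i$ minus $B/2$, and let $z_i=\operatorname{sign}(s_i)$. Let $u$ be the total number of ones, reduced modulo $K$ and divided by $K$.

Put $E=\{\min_i|s_i|\ge M\}$. The class consists of $\emptyset$ and the sets
$$f_w=E\cap\{u<\langle w,z\rangle/(\eta N)\},\qquad w\in\{\pm1\}^N.$$

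**Small covers.** Let $g_t=E\cap\{u<t\}$. We claim that under any product distribution, each $f_w$ is within $\eta/4$ of some $g_t$. Let $\sigma^2$ be the sum of the variances of all the bits.

Suppose $\sigma^2\le M$. By Chebyshev's inequality, with probability at least $1-1/M$ we have $|s_i-\mathbb Es_i|<M$ for all $i$. On $E$, this forces $z_i=\operatorname{sign}(\mathbb Es_i)$. So $f_w$ is within $1/M$ of some $g_t$.

Suppose $\sigma^2>M$. A bit of mean $p$ has a characteristic function of squared modulus $1-4p(1-p)\sin^2(\phi/2)$ at frequency $\phi$. So every nontrivial Fourier coefficient of the law of $u$ has modulus at most $e^{-8M/K^2}$, which is at most $K^{-2}$ for large $M$. Each value of $u$ then has probability within $K^{-2}$ of $1/K$.

The $z_i$ are independent, so $\langle w,z\rangle/(\eta N)$ has variance at most $1/(\eta^2N)$. Let $t$ be its mean. Then
$$d_D(f_w,g_t)\le\frac{K^2}{\eta^2N}+\Pr[|u-t|\le1/K]\le\frac{K^2}{\eta^2N}+\frac6K.$$
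This proves the claim for suitable $K,N,M$.

The sets $g_t$ are nested, so they split into $O(1/\varepsilon)$ groups of diameter at most $\varepsilon/2$. Hence $m(\varepsilon)=O(1/\varepsilon)$ for $\varepsilon\ge\eta$.

**Hardness of estimation.** For $\theta\in\{\pm1\}^N$, let $D_\theta$ give the bits of block $i$ mean $1/2+\theta_i\lambda$. Choose $\lambda$ so that $\mathbb Ez_i=\theta_i\eta$. By the central limit theorem, $\lambda=O(\eta/\sqrt B)$ and $D_\theta(E)\to1$ as $B\to\infty$. For large $B$, the second case above shows that $D_\theta(f_w)$ is within $\eta$ of $\max(0,\langle w,\theta\rangle/N)$.

Given a $(1/10,1/10)$ density estimator, choose $w$ to maximize the estimated mass of $f_w$. With probability at least $9/10$, this gives $\langle w,\theta\rangle\ge3N/4$. So $\mathbb E\langle w,\theta\rangle\ge N/2$.

Now let $\theta$ be uniform. Only the $nB$ sampled bits of block $i$ depend on $\theta_i$. Pinsker's inequality gives $\mathbb E[w_i\theta_i]\le O(\lambda\sqrt{nB})=O(\eta\sqrt n)$. Hence $n\ge\Omega(\eta^{-2})$. ∎

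## 6 Detailed Proofs of Section 3.3

We keep the notation of Section 3.3. Let $L_{w,\pi}$ be the set of points of $L_w$ that lie over the cells $(i,\pi(i))$.

Keys of different orders have disjoint sets $L_w$. For keys of the same order,
$$w_\pi\ne w'_\pi\quad\Longrightarrow\quad L_w\cap L_{w'}\subseteq L_{w,\pi},\tag{3}$$
because every cell off $\pi$ displays the share of $\pi$.

**Lemma 20 (Permutations Are Light).** *Let $D\in\mathscr P_{\vec G}$ and $\gamma>0$. Let $\nu$ be the restriction of $D$ to the points of mass at most $\gamma^2$. Then $\nu(L_{w,\pi})\le\gamma$ for all $w$ and $\pi$.*

*Proof.* The vertices $a$ and $b$ are non-adjacent, and by acyclicity $c$ is a parent of neither. So $o$ fixes all their parents. Let $p$ and $p'$ be the resulting conditional distributions of $x_a$ and $x_b$.

Every other factor of $D$ is at most $1$. So a point $x\in L_w$ over the cell $(i,j)$ has $D(x)\le p(i)p'(j)$. By Cauchy–Schwarz,
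$$\nu(L_{w,\pi})\le\sum_i\min\{\gamma^2,\,p(i)p'(\pi(i))\}\le\gamma\sum_i\sqrt{p(i)p'(\pi(i))}\le\gamma.\qquad∎$$

Let $D_w$ be uniform on $L_w$. It belongs to $\mathscr P_{\vec G}$, since $x_a$ and $x_b$ are independent, $x_c$ is a function of them, and the other coordinates are constant.

**Lemma 21 (A Share Stays Hidden).** *Let $w$ be a uniform key of order $q$, and draw $r$ points from $D_w$. With probability at least $1-r^2/q$, their cells have distinct rows and distinct columns. On this event there is a permutation $\pi$, determined by the cells, with the following property. Given the cells and all shares other than $w_\pi$, the $r$ points are determined and $w_\pi$ is uniform.*

*Proof.* The cells are uniform and independent of $w$, so a union bound gives the first claim. Choose $\pi$ to pass through all the cells. Then none of the $r$ views includes $w_\pi$. ∎

*Proof of Theorem 13.* If $\vec G$ has no v-structure, then Fact 8 and Theorem 9 give items 2–5. Suppose instead that it has one. We prove four claims.

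**$H_2$ has UBME.** Fix $D$ and $\varepsilon$. Put $M=\lceil2/\varepsilon\rceil$ and $\gamma=M^{-2}$, and let $\nu$ be as in Lemma 20. Suppose $M$ distinct keys had $\nu(L_w)>\varepsilon$. By (3) and Lemma 20, the union of their sets would have mass at least $M\varepsilon-\binom M2\gamma>1$. So fewer than $M$ keys have this property.

For every other key, $\nu(h_w)\le\varepsilon$. At most $M^4$ points have mass greater than $\gamma^2$. If two of these other hypotheses agree on those points, they are within distance $2\varepsilon$. Hence $H_2$ has a $2\varepsilon$-cover of size at most $M+2^{M^4}$.

**$H_2$ is not PAC-learnable.** Draw a uniform key of order $q$, and use the marginal $D_w$ and the target $h_w$. Apply Lemma 21 to the $n$ training points together with a test point.

Under the conditioning in that lemma, the secret $s(w)$ is uniform. The $n+1$ labels are distinct bits of it, because the rows are distinct. So the test label is uniform given the labeled training sample and the test point. Every learner therefore has expected error at least $\frac12(1-(n+1)^2/q)$. For any fixed $n$, this tends to $1/2$ as $q$ grows.

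**$H_1$ is PAC-learnable.** From $n$ examples, form two hypotheses. Let $g_0$ be the set of positive examples. Let $g_1$ be the union of all sets $L_{w'}$ that contain every positive example. Let $L_w$ be the target, fix $\gamma\in(0,1)$, and let $\nu$ be as in Lemma 20.

If $\nu(L_w)\le2\gamma$, then $g_0$ has expected error at most $2\gamma+e^{-\gamma^2n}$. Indeed, each point of mass greater than $\gamma^2$ goes unseen with probability at most $e^{-\gamma^2n}$.

Otherwise, Lemma 20 gives $D(L_w\setminus L_{w,\pi})\ge\gamma$ for every $\pi$. Since $L_w\subseteq g_1$, only false positives matter. Fix a point $x\notin L_w$ that lies in some $L_{w'}$. There are two cases.

- If the view in $x$ has a different order from $w$, then $x\in g_1$ only if there are no positive examples.
- If it has the same order, it displays a share different from $w_\pi$ for some $\pi$. By (3), $x\in g_1$ only if no example falls in $L_w\setminus L_{w,\pi}$.

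In both cases $\Pr[x\in g_1]\le e^{-\gamma n}$. So $g_1$ has expected error at most $e^{-\gamma n}$.

Thus for each $(D,w)$, one of the two hypotheses has expected error at most $2\gamma+e^{-\gamma^2n}$. This can be made arbitrarily small, uniformly over $(D,w)$. Markov's inequality and validation on fresh examples give a PAC learner.

**$H_1$ has no IDE.** Suppose an IDE with $\varepsilon=1/5$ and $\delta=1/10$ uses $n$ samples. Fix a hypothesis $L_0$ whose key has order $2$. Let $w$ be a uniform key of order $q\ge5$. Under $D_w$, the distance from $L_0$ to $L_w$ is $1$. By (3), the distance from $L_0$ to every other hypothesis is at most $1/q$.

With probability at least $7/10$, the estimates are accurate on $\Gamma\times\Gamma$ and both $L_0$ and $L_w$ lie in $\Gamma$. Then $L_w$ is the only member of $\Gamma$ whose estimated distance from $L_0$ exceeds $1/2$. Since the estimator outputs $\Gamma$, this identifies $w$.

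By Lemma 21, no procedure identifies $w$ with probability greater than $n^2/q+2^{-q}$. Taking $q$ large gives a contradiction.

The first two claims refute item 2, and by Fact 6 they also refute item 3. The last two refute items 4 and 5. ∎

## References

- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 1994.
- J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. *EC*, 2020.
- Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.
- C. Canonne. A short note on learning discrete distributions. arXiv, 2020.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.
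- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv, 2024.
- A. P. Dawid and S. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 1993.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 1994.
- P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 1960.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- R. Holzman, S. Moran and A. Shlimovich. Uniform laws of large numbers in product spaces. *COLT*, 2026. arXiv:2603.24493.
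- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Do PAC-learners learn the marginal distribution? *ALT*, 2025. arXiv:2302.06285.
- M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.
- S. Kulkarni and M. Vidyasagar. Learning decision rules for pattern classification under a family of probability measures. *IEEE Transactions on Information Theory*, 1997.
- S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, 2024. arXiv:2304.08712.
- R. Livni and Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. *NeurIPS*, 2019.
- J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.
- R. Sundberg. Some results about decomposable (or Markov-type) models for multidimensional contingency tables. *Scandinavian Journal of Statistics*, 1975.
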